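# A note on sparse quadratic forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C_1,\dots,C_r$ be real symmetric matrices with $\max_l x^TC_lx\ge0$ for all $x$. We ask how many negative eigenvalues must be allowed in a convex combination of the $C_l$ when they share a sparsity graph $G$. If $G$ is a forest, as it is for tridiagonal matrices, the exact answer is $\min\{\tau(G),\lfloor (r-1)/2\rfloor\}$, where $\tau(G)$ is the vertex cover number. For complex Hermitian matrices the denominator 2 becomes 3. These bounds fail once $G$ has a cycle of length at least four. For an arbitrary graph and unrestricted $r$ the exact answer is $\tau(G)$. For real matrices with prescribed off-diagonal signs, free diagonal and unrestricted $r$, it is the frustration number of a signed graph.

**Key words.** quadratic forms – convex combination – negative eigenvalues – sparsity graph

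## 1. Introduction

The starting point of this note is the following theorem. Part (a) is due to Yuan [14], and parts (b) and (c) to Chen and Yuan [8].

**Theorem 1.** *Let $C_1,\dots,C_r$ be real symmetric $n\times n$ matrices such that*
$$\max_{1\le l\le r}x^*C_lx\ge0\quad\text{for all }x. \tag{1}$$
*(a) If $r=2$, some convex combination of the $C_l$ is positive semi-definite.*

*(b) If $r=3$, some convex combination has at most one negative eigenvalue.*

*(c) If all the $C_l$ are diagonal, some convex combination is positive semi-definite.*

Part (b) limits the number of forms, while part (c) limits their pattern of zeros. It is natural to ask what lies between the two. How many negative eigenvalues are needed, for instance, for $r$ tridiagonal forms?

For unstructured matrices, Chen and Yuan [8] proposed the bound $r-2$. The bound $r-1$ follows from a result of Agrachev and Lerario [1, Corollary 3], and index bounds of this order are familiar from the theory of abnormal extremal problems [2], [3]. They make no use of sparsity.

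Work on structured matrices has concentrated on conditions under which no negative eigenvalue is needed. Part (c) extends to matrices with nonpositive off-diagonal entries [12], [10]. For quadratic programs whose sparsity graph is a forest, the semi-definite relaxation is exact under sign conditions on the entries [6], [13], or when no dual feasible matrix vanishes on an edge [4]. Sparsity also bounds the rank of primal solutions [11]. We know of no earlier bound on the number of negative eigenvalues that gains from a forest pattern when the entries are otherwise unrestricted.

We treat real and complex matrices together. Let $\mathbb F=\mathbb R$ or $\mathbb C$, and let $\delta=\dim_{\mathbb R}\mathbb F$. For a simple graph $G$ on $\{1,\dots,n\}$, let $\mathcal S(G)$ be the space of Hermitian matrices over $\mathbb F$ whose off-diagonal entries vanish outside the edges of $G$. Define $\kappa(G,r)$ as the least $k$ such that any $C_1,\dots,C_r\in\mathcal S(G)$ satisfying (1) on $\mathbb F^n$ have a convex combination with at most $k$ negative eigenvalues. Let $\tau(G)$ be the least number of vertices meeting every edge. Our main result is that for every forest $G$ and every $r$,
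$$\kappa(G,r)=\min\Big\{\tau(G),\Big\lfloor\frac{r-1}{\delta+1}\Big\rfloor\Big\}. \tag{2}$$
Thus $r$ real tridiagonal forms need at most $\lfloor(r-1)/2\rfloor$ negative eigenvalues in any dimension. This is less than $r-2$ for all $r\ge4$. In particular, Theorem 1(b) holds for four such forms.

We first determine the sharp bound for an arbitrary graph or off-diagonal sign pattern when $r$ is unrestricted. Then we prove (2), and finally we show that it breaks down on cycles of length at least four. As in [1], we study the index as a function on the simplex of multipliers. We also use the convexity in the variables $|x_i|^2$ that underlies the results on sign conditions, and we cut edges by $2\times2$ perturbations, a device known from nodal counting on graphs [5].

Throughout, $\Delta=\{t\in\mathbb R^r_+\mid\sum t_l=1\}$ and $C(t)=\sum t_lC_l$. We write $A\succeq B$ if $A-B$ is positive semi-definite. The number of negative eigenvalues of $A$ is $\operatorname{ind}A$, and $\operatorname{ind}(A|W)$ is the largest dimension of a subspace of $W$ on which $A$ is negative definite. The principal submatrix on an index set $K$ is $A_K$. Each edge has a fixed orientation $e=(i,j)$, and $a_e$ means $a_{ij}$. The *blocks* of $A$ are the vertex sets of the components of the graph formed by the edges with $a_e\ne0$, isolated vertices included. A block $H$ is *active* if $A_H$ is not positive semi-definite.

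## 2. Results and their proofs

We begin with a construction that gives the lower bounds when $r$ is unrestricted.

**Lemma 1.** *Let $b<n$. Suppose that to each unit vector $x\in\mathbb F^n$ there is assigned a finite set $\mathcal L_x$ of unit vectors orthogonal to $x$, and that every set of $b+1$ indices contains the support of a member of $\mathcal L_x$. Put*
$$L_x=\sum_{\ell\in\mathcal L_x}\ell\ell^*,\qquad C_x=\frac1{2n^2}I-L_x. \tag{3}$$
*Then some finite family of the $C_x$ satisfies (1), and every convex combination of the $C_x$ has at least $n-b$ negative eigenvalues.*

*Proof.* Since $x^*C_xx>0$, the first assertion follows from the compactness of the unit sphere.

Let $L$ be a convex combination of the $L_x$, and let $N$ be a subspace of dimension $b+1$. In a matrix whose columns form a basis of $N$, choose a set $S$ of $b+1$ rows whose minor has the largest modulus. By Cramer's rule, $N$ has a basis $v^s$ $(s\in S)$ that restricts to the standard basis on $S$ and has all entries of modulus at most 1. If $\ell$ is a unit vector supported in $S$, then $\sum_s|\ell^*v^s|^2=1$. Hence
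$$\sum_s(v^s)^*Lv^s\ge1,\qquad \sum_s\|v^s\|^2\le n^2. \tag{4}$$
So $(2n^2)^{-1}I-L$ is not positive semi-definite on $N$. As $N$ is arbitrary, this matrix has at most $b$ nonnegative eigenvalues. □

**Theorem 2.** *For every graph $G$ we have $\kappa(G,r)\le\tau(G)$, with equality for all sufficiently large $r$.*

*Proof.* The complement of a smallest vertex cover is an independent set $S$, and the $C_l$ are real and diagonal on $S$. By Theorem 1(c), some $C(t)_S$ is positive semi-definite. Then $\operatorname{ind}C(t)\le\tau(G)$.

For the converse we may assume $\tau(G)>0$, and we take $b=n-\tau(G)$. Let $\mathcal L_x$ consist of the coordinate vectors $\mathbf e_i$ with $x_i=0$ and of the normalized vectors
$$\bar x_j\mathbf e_i-\bar x_i\mathbf e_j \tag{5}$$
for the edges $(i,j)$ with $x_ix_j\ne0$. Any $b+1$ vertices contain an edge, so Lemma 1 applies, and $C_x\in\mathcal S(G)$. Since a matrix may be repeated, $\kappa(G,r)$ is nondecreasing in $r$. □

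The same argument handles signs. Let $\mathbb F=\mathbb R$, and let $\Sigma=(E^+,E^-)$ be a pair of edge sets, not necessarily disjoint. A symmetric matrix *has pattern* $\Sigma$ if its positive off-diagonal entries lie on $E^+$ and its negative ones on $E^-$. The diagonal is free.

Call a vertex set $S$ *balanced* if there are signs $\sigma_i=\pm1$ $(i\in S)$ with $\sigma_i\sigma_j=-1$ on the edges of $E^+$ inside $S$ and $\sigma_i\sigma_j=1$ on those of $E^-$ inside $S$. The *frustration number* $\varphi(\Sigma)$ is the least number of vertices whose deletion leaves a balanced set. We need the following known result; see [12], [10], or [9, Corollary 3.1].

**Lemma 2.** *If real symmetric matrices $C_1,\dots,C_r$ with nonpositive off-diagonal entries satisfy (1), then some $C(t)$ is positive semi-definite.*

**Theorem 3.** *If $C_1,\dots,C_r$ have pattern $\Sigma$ and satisfy (1), then $\operatorname{ind}C(t)\le\varphi(\Sigma)$ for some $t\in\Delta$. For every $\Sigma$ there is such a finite family with $\operatorname{ind}C(t)\ge\varphi(\Sigma)$ for all $t\in\Delta$.*

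*Proof.* On a largest balanced set, the substitution $x_i\mapsto\sigma_ix_i$ makes all off-diagonal entries nonpositive. Lemma 2 then gives the upper bound.

For the lower bound assume $\varphi(\Sigma)>0$ and take $b=n-\varphi(\Sigma)$. Let $\mathcal L_x$ consist of the $\mathbf e_i$ with $x_i=0$ and of the normalized vectors (5) for which either $(i,j)\in E^+$ and $x_ix_j>0$, or $(i,j)\in E^-$ and $x_ix_j<0$. Then $C_x$ has pattern $\Sigma$. A set $S$ of $b+1$ vertices is not balanced. So either $x$ has a zero in $S$, or the signs of $x$ violate the balance condition on an edge inside $S$. In both cases $S$ contains the support of a member of $\mathcal L_x$, and Lemma 1 applies. □

*Remark 1.* For matrices with nonnegative off-diagonal entries on a graph $G$, the sharp bound is therefore the least number of vertices whose deletion makes $G$ bipartite.

We now fix $r$ and turn to forests. Lemmas 4 and 5 below are the two halves of the proof of (2). The first uses a standard selection principle (cf. Browder [7]), which follows at once from a partition of unity.

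**Lemma 3.** *Let $X$ be a metric space, and let $\Gamma(t)\subset\mathbb R^m$ be nonempty and convex for each $t\in X$. If $\{t\mid u\in\Gamma(t)\}$ is open for every $u$, then there is a continuous function $u(t)\in\Gamma(t)$ on $X$.*

The next lemma says that on a forest the negative eigenvalues can be placed in separate blocks, continuously in $t$, at the price of an arbitrarily small decrease of the matrix.

**Lemma 4.** *Let $G$ be a forest, and let $A:\Delta\to\mathcal S(G)$ be continuous with $\operatorname{ind}A(t)\ge k\ge1$ for all $t$. For every $\varepsilon>0$ there is a continuous $B:\Delta\to\mathcal S(G)$ such that, for all $t$, $B(t)\succeq A(t)-\varepsilon I$ and $B(t)$ has at least $k$ active blocks.*

*Proof.* Put $\eta=\varepsilon/(2n)$. We prove the following claim for every set $E'$ of edges, by induction on its size.

*Claim.* There are a continuous $M:\Delta\to\mathcal S(G)$ with $M\succeq A$ and, for each $e\in E'$, a continuous nowhere vanishing function $\theta_e:\{t\mid m_e(t)\ne0\}\to\mathbb F$, such that
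$$\operatorname{ind}(M(t)|W(t))\ge k\quad\text{for all }t, \tag{6}$$
where
$$W(t)=\{x\mid x_j=\theta_e(t)x_i\ \text{ for all }e=(i,j)\in E'\text{ with }|m_e(t)|\ge\eta\}. \tag{7}$$

For $E'=\emptyset$ we take $M=A$. Suppose the claim holds for $E'$, and call the edges that occur in (7) *tight* at $t$. Since $G$ has no cycles and $\theta_e\ne0$, the space $W(t)$ has a basis $\{x^H\}$ indexed by the components $H$ of the graph of tight edges, where $x^H$ has support exactly $H$.

If $t'$ is near $t$, every edge tight at $t'$ is tight at $t$. The equations on the edges tight at $t$ therefore continue each $x^H$ to a vector of $W(t')$, with the same support, that depends continuously on $t'$. This gives the following property.

(P) A subspace of $W(t)$ on which a matrix is negative definite continues to a subspace of $W(t')$, of the same dimension, on which all nearby matrices are negative definite. Coordinates that vanish on the first subspace vanish on the second.

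Let $e=(i,j)\notin E'$. Let $V_1$ be the component of $i$ in $G-e$, and let $V_2$ consist of the other vertices. Then $W(t)=W_1\oplus W_2$ with $W_s$ supported on $V_s$. Define
$$W_0=\{x\in W(t)\mid x_i=x_j=0\},\qquad h(t)=\operatorname{ind}(M(t)|W_0).$$
By (P), the set $Z=\{t\mid h(t)\le k-2\}$ is closed.

Fix $t$ for the moment. For $s=1,2$, choose a subspace $N_s\subset W_s\cap W_0$ of largest dimension on which $M$ is negative definite, and let $U_s$ be its $M$-orthogonal complement in $W_s$. Put $N=N_1\oplus N_2$ and $U=U_1\oplus U_2$.

The edge $e$ is the only one between $V_1$ and $V_2$. Hence $\dim N=h(t)$, the sum $W(t)=N\oplus U$ is $M$-orthogonal, and $M$ is positive semi-definite on $U\cap W_0$. These facts remain true if the $2\times2$ submatrix of $M$ on $\{i,j\}$ is changed. Define
$$\alpha=\inf\{x^*Mx\mid x\in U_1,\ x_i=1\},\qquad \beta=\inf\{x^*Mx\mid x\in U_2,\ x_j=1\}. \tag{8}$$
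The sets in (8) are nonempty, so $\alpha,\beta\in[-\infty,\infty)$. With the convention $-\infty\cdot0=0$, we have
$$\inf\{x^*Mx\mid x\in U,\ x_i=\xi,\ x_j=\zeta\}=\alpha|\xi|^2+\beta|\zeta|^2+2\operatorname{Re}(\bar\xi m_e\zeta). \tag{9}$$

*Step 1. We make $m_e$ vanish on $Z$.* Let $P(t;p,q)$ be the matrix that is zero except for the submatrix
$$\begin{pmatrix}p&-m_e(t)\\-\overline{m_e(t)}&q\end{pmatrix}$$
on $\{i,j\}$. Let $\Gamma(t)$ be the set of $(p,q)$ such that
$$p>0,\quad q>0,\quad pq>|m_e(t)|^2,\quad \operatorname{ind}(M(t)+P(t;p,q)\,|\,W(t))\ge k. \tag{10}$$
By (P), these conditions are open in $(t,p,q)$.

Let $t\in Z$. Since $\operatorname{ind}(M|U)\le2$, (6) forces $h(t)=k-2$ and $\operatorname{ind}(M|U)=2$. The matrix $M+P$ has no entry between $V_1$ and $V_2$. Its index on $U_1$ is 1 if $\alpha+p<0$ and 0 otherwise, and similarly on $U_2$. Thus
$$\Gamma(t)=\{(p,q)\mid 0<p<-\alpha,\ 0<q<-\beta,\ pq>|m_e|^2\}, \tag{11}$$
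which is convex.

A two-dimensional subspace of $U$ on which $M$ is negative definite meets $W_0$ only in 0, so $(x_i,x_j)$ takes every value on it. Therefore (9) is negative for all $(\xi,\zeta)\ne0$. It follows that $\alpha<0$, $\beta<0$ and $\alpha\beta>|m_e|^2$, so (11) is nonempty.

Lemma 3 gives a continuous choice $(p(t),q(t))\in\Gamma(t)$ on $Z$. Extend it continuously to $\Delta$; then (10) holds on an open neighborhood $O$ of $Z$. Choose a continuous $\chi:\Delta\to[0,1]$ equal to 1 on $Z$ and to 0 outside $O$, and replace $M$ by $M+\chi P$. On $O$ we have $M\preceq M+\chi P\preceq M+P$, so $M\succeq A$ and (6) are preserved. The entries on the other edges, the spaces $W(t)$ and the function $h$ are unchanged, and now $m_e=0$ on $Z$. From here on, $\alpha$ and $\beta$ refer to the new $M$.

*Step 2. We define $\theta_e$.* Let $m_e(t)\ne0$, so that $h(t)\ge k-1$. For $\rho>0$ put $\theta(t,\rho)=-\rho\,\overline{m_e(t)}/|m_e(t)|$. Let $\Gamma'(t)$ be the set of $\rho>0$ for which $M(t)$ has index at least $k$ on
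$$\{x\in W(t)\mid x_j=\theta(t,\rho)x_i\}. \tag{12}$$
For fixed $\rho$ this condition is open in $t$, by the argument for (P) with $e$ added to the tight edges.

The space (12) contains $N$. So if $h(t)\ge k$, then $\Gamma'(t)=(0,\infty)$. If $h(t)=k-1$, then $\rho\in\Gamma'(t)$ exactly when (12) contains some $x\in U$ with $x^*Mx<0$. Such an $x$ has $x_i\ne0$, so by (9) the condition is
$$\alpha/\rho+\beta\rho<2|m_e|. \tag{13}$$
The left side is convex in $\rho$ if $\alpha,\beta\ge0$, monotone if they have opposite signs, and nonpositive if $\alpha,\beta\le0$. Hence $\Gamma'(t)$ is an interval.

This interval is nonempty. If $\alpha<0$ take $\rho$ small, and if $\beta<0$ take $\rho$ large. Otherwise use (6) to find $x\in U$ with $x^*Mx<0$. By (9) we have $x_ix_j\ne0$, and $\rho=|x_j/x_i|$ satisfies (13).

Lemma 3 gives a continuous $\rho(t)\in\Gamma'(t)$ on $\{m_e\ne0\}$. With $\theta_e(t)=\theta(t,\rho(t))$, the claim holds for $E'\cup\{e\}$. This completes the induction.

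Now apply the claim to the set of all edges, and define $B$ by
$$b_{ii}=m_{ii}-n\eta,\qquad b_e=m_e\max\{0,\,1-\eta/|m_e|\}, \tag{14}$$
with $b_e=0$ where $m_e=0$. Each off-diagonal entry changes by at most $\eta$, so $A-\varepsilon I\preceq B\preceq M$. In particular, $\operatorname{ind}(B(t)|W(t))\ge k$.

Since $b_e=0$ on every edge that is not tight, the basis vectors $x^H$ are $B$-orthogonal. At least $k$ of them therefore satisfy $(x^H)^*Bx^H<0$. Each of the corresponding sets $H$ is a union of blocks of $B(t)$, and so contains an active block. □

The second half of the proof is a dimension count. Each active block supplies a negative direction. We show that it can be prevented from doing so continuously only by $\delta+1$ real equations on $t$: the vanishing of an entry and a tie between two weights.

**Lemma 5.** *Let $G$ be a forest, and let $B:\Delta\to\mathcal S(G)$ be continuous. Suppose that every $B(t)$ has at least $k$ active blocks, where $(\delta+1)k>r-1$. Then for every $\varepsilon>0$ there are vectors $x(t)\in\mathbb F^n$ $(t\in\Delta)$ such that*
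$$x(t)^*B(t)x(t)<\varepsilon\|x(t)\|^2 \tag{15}$$
*and $t\mapsto x(t)^*Cx(t)$ is continuous for every fixed $C\in\mathcal S(G)$.*

*Proof.* Put $\eta=\varepsilon/(6n)$, and identify the affine hull of $\Delta$ with $\mathbb R^{r-1}$. For each edge choose a polynomial map $g_e:\mathbb R^{r-1}\to\mathbb F$ with $|g_e-b_e-2\eta|<\eta$ on $\Delta$. Then on $\Delta$,
$$|g_e-b_e|<3\eta,\qquad\text{and}\qquad g_e(t)=0\ \Longrightarrow\ b_e(t)\ne0. \tag{16}$$
By Sard's theorem, after adding small constants we may assume that 0 is a regular value of $(g_{e_1},\dots,g_{e_k})$ for any $k$ distinct edges. The common zero set of these maps is then empty or a smooth manifold of dimension $r-1-\delta k<k$.

Let $D(t)\in\mathcal S(G)$ have the entries $d_e=g_e$ and $d_{ii}=b_{ii}-3n\eta$. Then
$$B-\varepsilon I\preceq D\preceq B. \tag{17}$$

Below, $K$ and $K'$ range over the nonempty vertex sets that induce connected subgraphs of $G$. Let $O_K$ be the set of $t\in\Delta$ such that $b_e(t)g_e(t)\ne0$ for every edge inside $K$ and $D(t)_K$ is not positive semi-definite. This set is open in $\Delta$. If $t\in O_K$, then $K$ lies in one block of $B(t)$.

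Conversely, every active block $H$ of $B(t)$ contains some $K$ with $t\in O_K$. Indeed, $b_e(t)\ne0$ on all edges inside $H$, because $G$ is a forest. By (17), $D(t)_H$ is not positive semi-definite, and we may take for $K$ one of its active blocks.

Let $u_K(t)$ be the distance from $t$ to $\Delta\setminus O_K$, with $u_K=1$ if $O_K=\Delta$. Put $\omega_K=\gamma_Ku_K$ with constants $\gamma_K>0$. We choose these constants so that the system
$$g_{e_s}(t)=0,\qquad \omega_{K_s}(t)=\omega_{K'_s}(t)>0\qquad(s=1,\dots,k) \tag{18}$$
has no solution in $\Delta$ whenever the $k$ edges $e_s$ are distinct and the $2k$ sets $K_s,K'_s$ are distinct.

To see that this is possible, note that at a solution the vector $(\gamma_{K_s}/\gamma_{K'_s})_{s}$ equals $(u_{K'_s}(t)/u_{K_s}(t))_{s}$. The latter is a locally Lipschitz function of $t$, and $t$ is confined to a manifold of dimension less than $k$. Its values thus form a null set in $\mathbb R^k$. There are finitely many systems (18), so almost every choice of the $\gamma_K$ works.

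Let $Q_K$ be the set of $t\in O_K$ with the following property: for every edge $e$ with one end in $K$, and every $K'$ containing the other end,
$$g_e(t)\ne0\quad\text{or}\quad\omega_K(t)>\omega_{K'}(t). \tag{19}$$
The sets $Q_K$ are open. We show that they cover $\Delta$.

Suppose that $t$ lies in none of them, and let $H_1,\dots,H_k$ be distinct active blocks of $B(t)$. Choose $K_s\subset H_s$ with $\omega_{K_s}(t)$ as large as possible; this value is positive. Since $t\notin Q_{K_s}$, there are an edge $e_s$ with one end in $K_s$, and a set $K'_s$ containing the other end, such that
$$g_{e_s}(t)=0,\qquad\omega_{K'_s}(t)\ge\omega_{K_s}(t)>0.$$
The edge $e_s$ is not inside $K_s$, so $K'_s\ne K_s$. By (16), both its ends lie in $H_s$. As $t\in O_{K'_s}$, it follows that $K'_s\subset H_s$, and the choice of $K_s$ gives $\omega_{K'_s}(t)=\omega_{K_s}(t)$. The $H_s$ are disjoint, so $t$ solves a system (18). This is a contradiction.

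Let $\psi_K\ge0$ be continuous and positive exactly on $Q_K$. Let $Y^K(t)\succeq0$ be the negative part of $D(t)_K$, extended by zeros, and let $y^K(t)\in\mathbb R^n_+$ be its diagonal. Define
$$y(t)=\sum_K\psi_K(t)y^K(t),\qquad F_t(y)=\sum_id_{ii}(t)y_i-2\sum_{e=(i,j)}|g_e(t)|\sqrt{y_iy_j}. \tag{20}$$
The map $y(t)$ is continuous, and $F_t$ is convex and positively homogeneous on $\mathbb R^n_+$. Since $|Y^K_{ij}|^2\le y^K_iy^K_j$, we have
$$F_t(y^K(t))\le\operatorname{tr}(D(t)Y^K(t))<0\qquad(t\in O_K).$$
Hence $F_t(y(t))<0$ for every $t\in\Delta$.

If $e=(i,j)$ and $g_e(t)=0$, then $y_i(t)y_j(t)=0$. Otherwise $t\in Q_K\cap Q_{K'}$ for some $K\ni i$ and $K'\ni j$, and (19) would give both $\omega_K(t)>\omega_{K'}(t)$ and the reverse inequality. Consequently the function
$$z_e(t)=-\frac{\overline{g_e(t)}}{|g_e(t)|}\sqrt{y_i(t)y_j(t)}, \tag{21}$$
defined as 0 where $g_e(t)=0$, is continuous, and $|z_e|^2=y_iy_j$ everywhere.

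Since $G$ has no cycles, we can choose phases successively along each tree to obtain $x(t)$ with $|x_i|^2=y_i$ for all $i$ and $\bar x_ix_j=z_e$ for all edges $e=(i,j)$. For $C\in\mathcal S(G)$,
$$x(t)^*Cx(t)=\sum_ic_{ii}y_i(t)+2\sum_e\operatorname{Re}(c_ez_e(t)),$$
which is continuous in $t$. Finally, $x(t)^*D(t)x(t)=F_t(y(t))<0$, and (17) gives (15). □

We can now prove the main result.

**Theorem 4.** *Let $G$ be a forest, and let $C_1,\dots,C_r\in\mathcal S(G)$ satisfy (1). Then some convex combination of the $C_l$ has at most*
$$\min\Big\{\tau(G),\Big\lfloor\frac{r-1}{\delta+1}\Big\rfloor\Big\} \tag{22}$$
*negative eigenvalues. This number is best possible for every forest $G$ and every $r$.*

*Proof.* The bound $\tau(G)$ is contained in Theorem 2. Put $k=\lfloor(r-1)/(\delta+1)\rfloor+1$, and suppose that $\operatorname{ind}C(t)\ge k$ for all $t\in\Delta$. By compactness, the same holds for $A(t)=C(t)+2\varepsilon I$ with some $\varepsilon>0$.

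Lemma 4 gives a continuous $B(t)\succeq C(t)+\varepsilon I$ with at least $k$ active blocks. Since $(\delta+1)k>r-1$, Lemma 5 gives vectors $x(t)$ such that the functions $w_l(t)=x(t)^*C_lx(t)$ are continuous and
$$\sum_lt_lw_l(t)=x(t)^*C(t)x(t)<0\qquad(t\in\Delta). \tag{23}$$
Let $\Pi$ be the Euclidean projection onto $\Delta$. By Brouwer's theorem, $t\mapsto\Pi(t+w(t))$ has a fixed point $\bar t$. Then $w(\bar t)^T(t-\bar t)\le0$ for all $t\in\Delta$, and so
$$\max_lw_l(\bar t)\le\sum_l\bar t_lw_l(\bar t)<0.$$
This contradicts (1) at $x(\bar t)$, and proves the upper bound.

For sharpness, let $m$ be the number (22), and assume $m\ge1$. By König's theorem, $G$ has $m$ disjoint edges. For $v=((a_s,c_s))_{s=1}^m\in(\mathbb R\times\mathbb F)^m$ define, on the ends of these edges,
$$T(v)=\bigoplus_{s=1}^m\begin{pmatrix}a_s&c_s\\\bar c_s&-a_s\end{pmatrix}. \tag{24}$$
For each nonzero $x\in\mathbb F^{2m}$, the real linear functional $v\mapsto x^*T(v)x$ is nonzero.

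Let $v^1,\dots,v^{(\delta+1)m+1}$ be the vertices of a simplex with 0 in its interior. By compactness, $\max_lx^*T(v^l)x\ge\varepsilon\|x\|^2$ for some $\varepsilon>0$. So the matrices $T(v^l)-\varepsilon I$, extended by zeros, satisfy (1), and there are at most $r$ of them. In any convex combination, each of the $m$ summands has negative trace. Hence there are at least $m$ negative eigenvalues. □

*Remark 2.* If deleting $f$ vertices from a graph $G$ leaves a forest, we may apply Theorem 4 to the remaining principal submatrices. This gives $\kappa(G,r)\le f+\lfloor(r-1)/(\delta+1)\rfloor$.

Theorem 4 also has a version for equations.

**Corollary 1.** *Let $G$ be a forest, and suppose that the forms of $A_1,\dots,A_m\in\mathcal S(G)$ have no common nonzero zero. Then some real linear combination of the $A_s$ has at most $\lfloor m/(\delta+1)\rfloor$ nonpositive eigenvalues.*

*Proof.* Let $v^1,\dots,v^{m+1}\in\mathbb R^m$ be the vertices of a simplex with 0 in its interior. For small $\varepsilon>0$, the matrices $C_l=\sum_sv^l_sA_s-\varepsilon I$ satisfy (1). Every nonpositive eigenvalue of $C(t)+\varepsilon I$ gives a negative eigenvalue of $C(t)$, so the assertion follows from Theorem 4. □

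For $r=2\delta+2$, Theorem 4 allows at most one negative eigenvalue. The next theorem shows that a single long cycle destroys this conclusion. The example is built from the classical complex and quaternionic Hopf maps.

**Theorem 5.** *If $G$ contains a cycle of length at least four, then $\kappa(G,2\delta+2)\ge2$. Consequently, a triangle-free graph satisfies $\kappa(G,r)\le\lfloor(r-1)/(\delta+1)\rfloor$ for all $r$ if and only if it is a forest.*

*Proof.* For $v=(v_0,a,c)\in\mathbb R\times\mathbb F^2$ put
$$R=\begin{pmatrix}a&-\bar c\\c&\bar a\end{pmatrix},\qquad T(v)=\begin{pmatrix}v_0I&R\\R^*&-v_0I\end{pmatrix}. \tag{25}$$
The pattern of $T(v)$ is a 4-cycle. Since $T(v)^2=\|v\|^2I$ and $\operatorname{tr}T(v)=0$, its eigenvalues are $\pm\|v\|$, each taken twice. Its form at $(\xi,\zeta)\in\mathbb F^2\times\mathbb F^2$ is
$$v_0(\|\xi\|^2-\|\zeta\|^2)+2\operatorname{Re}\xi^*R\zeta.$$
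If $(\xi,\zeta)\ne0$, this is a nonzero functional of $v$. That is clear if $\|\xi\|\ne\|\zeta\|$. Otherwise $\zeta\ne0$, the real linear map $(a,c)\mapsto R\zeta$ is injective and hence onto $\mathbb F^2$, and we can take $R\zeta=\xi$.

The simplex construction in the proof of Theorem 4, with a smaller $\varepsilon$, now gives $2\delta+2$ forms whose maximum is positive at every nonzero vector. All their convex combinations have at least two negative eigenvalues.

Relabel so that this 4-cycle is $1,2,3,4$ and the given cycle of $G$ is $1,2,\dots,m$. In each form replace the cross term in $x_1,x_4$ by the same term in $x_1,x_m$, and add
$$\mu\sum_{s=4}^{m-1}|x_s-x_{s+1}|^2.$$
On the subspace $x_4=\dots=x_m$ the forms are the old ones, so every convex combination still has index at least two. By compactness of the unit sphere, (1) holds for large $\mu$. Extending by zeros gives matrices in $\mathcal S(G)$. The last assertion follows from this and Theorem 4. □

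We close with a question about real matrices. If $G$ has treewidth at most $w$, is it true that
$$\kappa(G,r)\le\frac{w}{w+1}(r-1)\,? \tag{26}$$
Theorem 1(c) and Theorem 4 answer this for $w=0$ and $w=1$. Using direct sums of (25) in place of (24) shows that for $w=2$ the constant cannot be smaller than $2/3$. We do not know whether (26) holds for $w\ge2$.
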